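# Valid Hierarchies Without Spurious Clusters in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dendrogram displays nested clusters whether or not the data has any. Dreveton, Grossglauser, Kuroda and Thiran proposed to keep only its valid clusters, and showed that single, complete and average linkage then return the same tree. Their theory is deterministic, and does not say whether the surviving clusters are real or created by sampling. We answer this question for the Euclidean distance. For $n$ points drawn from any log-concave distribution, with high probability, every valid cluster contains either $O(\log n)$ points or all but $O(\log n)$ points. The constant depends neither on the dimension nor on the distribution. The bound has the optimal order, and degrades only linearly when an adversary deletes points. For any mixture of log-concave distributions, with no separation assumption, every valid cluster of the sample is negligible or close to a valid cluster of the population. Under separation, the non-binary population tree is recovered exactly. The guarantee fails for unimodal distributions with heavy tails, and it implies the thin-shell inequality of convex geometry. Our proof uses the recent solution of the Kannan–Lovász–Simonovits conjecture.

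## 1 Introduction

Hierarchical clustering summarizes a dataset by a tree, whose vertices are read as subpopulations. Linkage methods give no ground for this reading. They return a binary tree, and every binary tree with $n\ge2$ leaves has a vertex containing between $n/3$ and $2n/3$ of them, even if all points come from one homogeneous source.

Dreveton, Grossglauser, Kuroda and Thiran [DGKT25] address this defect through *validity*. A cluster is valid if each of its points is closer to the rest of the cluster than to any outside point. The valid clusters form a tree, the *finest valid hierarchy*, which is obtained by trimming the output of single, complete or average linkage. This tree is meant to collapse when the data has no hierarchy. In that framework, however, "no hierarchy" means by definition "no nontrivial valid cluster". The statistical question remains: if the *population* is homogeneous, can the *sample* have a large valid cluster?

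In high dimension, there is a good reason to fear that it can. For centered data, write $|x-y|^2=|x|^2+|y|^2-2\langle x,y\rangle$. If the norms fluctuate much more than the inner products, all points rank their neighbors in the same order. The $r$ points of smallest norm then form a valid cluster for every $r$, and trimming removes nothing. This happens for a single multivariate Student distribution.

We prove that it never happens for log-concave distributions, and that no other mechanism creates large valid clusters. This nonparametric class contains all Gaussians, all products of exponential or logistic laws, and the uniform distributions on convex bodies. Our results are the following.

(i) With probability $1-\delta$, no valid cluster splits a log-concave sample into two parts of more than $K\log(n/\delta)$ points, where $K$ is universal (Theorem 1). The dimension may be arbitrarily larger than $n$.

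(ii) For any mixture of log-concave distributions, trimmed linkage neither splits a component nor invents a group of components (Theorem 2). For separated components, it leads to exact recovery of the population tree, whatever its branching (Corollary 2).

(iii) The logarithm cannot be removed, and log-concavity cannot be replaced by unimodality. Moreover, (i) implies the thin-shell inequality (Proposition 1), which was a conjecture until 2025.

The main step is an isoperimetric inequality for distance comparisons (Lemma 1). It states that every ball violates validity in proportion to the mass of its lighter side.

**Notations.** We write $|\cdot|$ for the Euclidean norm and for cardinality, $[k]=\{1,\dots,k\}$, and $|v|_M=\langle v,Mv\rangle^{1/2}$ for a positive definite matrix $M$. The measure $\mu$ conditioned on a set $S$ is $\mu_S$. The letters $c$ and $K$ denote positive universal constants, which may change between occurrences. A subscript $\alpha$ indicates dependence on $\alpha$.

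**Paper Organization.** Section 2 recalls valid hierarchies and the facts we use on log-concavity. Section 3 contains the results, and Section 4 compares them with earlier work. Appendix A proves Lemma 1, and Appendix B contains the remaining proofs.

## 2 Preliminaries and Notations

### 2.1 Valid Clusters

**Definition 1** (Valid Cluster). Let $\mathcal X\subset\mathbb R^d$ be finite. A nonempty set $C\subseteq\mathcal X$ is a *valid cluster of* $\mathcal X$ if
$$\forall x,y\in C\ \ \forall z\in\mathcal X\setminus C:\qquad |x-y|<|x-z|.$$
The family $T^*(\mathcal X)$ of all valid clusters is the *finest valid hierarchy*.

This is the definition of [DGKT25] for any similarity that decreases strictly with the distance. Two valid clusters are nested or disjoint, so $T^*(\mathcal X)$ is a tree. Validity is also *hereditary*: if $C$ is valid in $\mathcal X$ and $\mathcal X'\subseteq\mathcal X$, then $C\cap\mathcal X'$ is empty or valid in $\mathcal X'$.

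### 2.2 Log-Concave Distributions

A distribution on $\mathbb R^d$ is *log-concave* if it has a density $e^{-V}$ with $V\colon\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex. The class is closed under products, surjective affine maps and conditioning on convex sets. We use three classical facts.

**(F1)** [Pre73] If $\mu$ is log-concave, $S$ is a convex set and $g$ is a convex function, then $G(t)=\mu(S\cap\{g\le t\})$ is log-concave in $t$. Consequently, if $s\le s'$, $0<t-s\le t'-s'$ and $G(t')>0$, then
$$G(t)-G(s)\ \ge\ \frac{t-s}{t'-s'}\cdot\frac{G(t)}{G(t')}\cdot\big(G(t')-G(s')\big).\tag{1}$$
Indeed, with $\lambda=(t-s)/(t'-s')$, concavity gives $G(s)\le G(t)\,(G(s')/G(t'))^\lambda$, and $(1-u)^\lambda\le1-\lambda u$ on $[0,1]$.

**(F2)** [LV07, Section 5] A real log-concave variable $\xi$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\mathbb P(\xi\ge\mathbb E\xi)\ge1/e$. Hence
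$$\mathbb P\big(\xi\ge\mathbb E\xi+\sigma/(2e)\big)\ \ge\ 1/(2e).\tag{2}$$
A log-concave density on $\mathbb R^2$ with covariance $\Sigma$ is at most $K/\sqrt{\det\Sigma}$.

**(F3)** [CW01, NSV03, Fra09] Let $P$ be a nonconstant polynomial of a log-concave vector. If $\deg P\le4$, then $\|P\|_2\le K\|P\|_1$. If $\deg P\le2$, then for all $t>0$,
$$\mathbb P(|P|\ge t\|P\|_2)\le Ke^{-c\sqrt t},\qquad \mathbb P(|P|\le t\|P\|_2)\le K\sqrt t,$$
$$\mathbb P(|P|>64t)\ \le\ \mathbb P(|P|>t)^2.\tag{3}$$

We also use two recent theorems. Let $X$ be log-concave with covariance $\Sigma$.

**(F4)** (Anisotropic thin-shell inequality [Let26, Theorem 1.2].) We have $\operatorname{Var}\big(|X-\mathbb EX|^2\big)\le8\operatorname{tr}\Sigma^2$.

**(F5)** (Kannan–Lovász–Simonovits inequality [BKL26, Theorem 1.1]; see also [BK26].) There is a universal $K_0$ such that $\operatorname{Var}g(X)\le K_0\,\mathbb E|\nabla g(X)|_\Sigma^2$ for every bounded, locally Lipschitz $g$.

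Both are stated in the references for isotropic vectors. The forms above follow by an affine change of variables.

## 3 Finest Valid Hierarchy of a Random Sample

### 3.1 Absence of Hierarchy in a Single Population

We first quantify how far a subset of $\mathbb R^d$ is from being valid.

**Definition 2** (Violated Set). A *violation* of a Borel set $A$ is a triple $(x,y,z)\in A\times A\times A^c$ such that $|x-z|\le|x-y|$. The set $A$ is *$\beta$-violated* under $\mu$ if, for some ordering $(u_1,u_2,u_3)$ of the three variables $x,y,z$,
$$\mu\Big\{u_1:\ \mu\big\{u_2:\ \mu\{u_3:(x,y,z)\text{ is a violation of }A\}\ge\beta\big\}\ge\beta\Big\}\ \ge\ \beta.\tag{4}$$

In words, a violation can be assembled one point at a time, with a mass $\beta$ of choices at each step.

**Lemma 1** (Isoperimetry of validity). *There is a universal $c_0>0$ such that, under any log-concave $\mu$ in any dimension, every closed ball $A$ is $c_0\min\{\mu(A),\mu(A^c)\}$-violated.*

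*Proof sketch.* The complete proof is in Appendix A. Suppose first that both sides of $A$ have constant mass. If the covariance is nearly of rank one, (F4) reduces the problem to the real line. Otherwise, points $y$ and $z$ near the boundary are spread out enough for a random $x$ to rank them wrongly. Small balls reduce to this case by conditioning on a larger ball.

Large balls are the hard case, because $A^c$ is not convex. If violations are scarce, we show that a shell outside $A$ is concentrated in the norm defined by the second moments of *any* convex set of sufficient mass. A fixed-point argument then produces a convex set that contains most of this shell and is small in its *own* norm. This set has a bottleneck, which contradicts (F5). ∎

**Theorem 1** (No Spurious Clusters). *There is a universal constant $K$ with the following property. Let $\mathcal X$ consist of $n$ independent points from a log-concave distribution on $\mathbb R^d$, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, for every $O\subseteq\mathcal X$ and every valid cluster $C$ of $\mathcal X\setminus O$,*
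$$\min\big\{|C|,\ |(\mathcal X\setminus O)\setminus C|\big\}\ \le\ K\big(|O|+\log(n/\delta)\big).$$

Taking $O=\emptyset$ controls all vertices of $T^*(\mathcal X)$ simultaneously. The general case shows that no rule for discarding a few outliers can create a large valid cluster.

*Proof.* Write $\mathcal X=\{X_1,\dots,X_n\}$ and $t=\log(2n^2/\delta)\le2\log(n/\delta)$. Fix $i\ne j$ and condition on $X_i,X_j$. Let $A_{ij}$ be the closed ball with center $X_i$ and radius $|X_i-X_j|$, and let $p_{ij}$ be the mass of its lighter side.

Read the other $n-2$ points in order. Wait for a point in the outer set of (4), then for a point in the corresponding middle set, then for a point that completes a violation, and start again. By Lemma 1, each point is accepted with conditional probability at least $c_0p_{ij}$. The number $N_{ij}$ of accepted points therefore dominates a binomial variable. By the Chernoff bounds, with probability at least $1-2e^{-t}$,
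$$N_{ij}\ \ge\ \tfrac12c_0(n-2)p_{ij}-t,$$
and the lighter side of $A_{ij}$ contains at most $2+2(n-2)p_{ij}+2t$ points of $\mathcal X$. By a union bound, this holds for all $i\ne j$ with probability at least $1-\delta$.

Now let $C$ be valid in $\mathcal X\setminus O$, with $|C|\ge2$. Take $X_i\in C$, and let $X_j$ be the point of $C$ farthest from $X_i$. Validity gives $C=A_{ij}\cap(\mathcal X\setminus O)$. Each of the $\lfloor N_{ij}/3\rfloor$ disjoint violations found above must therefore meet $O$, so $N_{ij}\le3|O|+2$. Hence $(n-2)p_{ij}\le\frac2{c_0}(3|O|+2+t)$, and the bound on the lighter side concludes the proof. ∎

### 3.2 Consequences of Theorem 1

The statements of this subsection and the next are proved in Appendix B.

**Nearly valid clusters.** Theorem 1 is not an artifact of the strictness of Definition 1. Any balanced cluster, produced by any algorithm, fails on a constant fraction of its comparisons.

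**Corollary 1.** *For each $\alpha\in(0,1/2]$ there is $c_\alpha>0$ with the following property. In the setting of Theorem 1 with $n\ge1/c_\alpha$, with probability at least $1-e^{-c_\alpha n}$, every $C\subseteq\mathcal X$ with $\alpha n\le|C|\le(1-\alpha)n$ has at least $c_\alpha n^3$ triples $(x,y,z)\in C\times C\times(\mathcal X\setminus C)$ such that $|x-z|\le|x-y|$.*

**Mixtures.** Let $\mathcal X$ be the union of independent samples $\mathcal X_1,\dots,\mathcal X_k$, where $\mathcal X_i$ consists of $n_i$ independent points from a log-concave $\mu_i$ with mean $\bar x_i$ and covariance $\Sigma_i$. Mixtures with random labels reduce to this model by conditioning on the labels. Put $n=\sum_in_i$, $n_{\min}=\min_in_i$, and $\mathcal X_I=\bigcup_{i\in I}\mathcal X_i$.

For independent $X\sim\mu_i$, $Y\sim\mu_j$ and $Z\sim\mu_l$, let $P_{ijl}=|X-Z|^2-|X-Y|^2$. Then $\mathbb EP_{ijl}=D(i,l)-D(i,j)$, where
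$$D(i,j)=|\bar x_i-\bar x_j|^2+\operatorname{tr}\Sigma_i+\operatorname{tr}\Sigma_j .$$
The *margin* of a nonempty set $I\subseteq[k]$ is
$$\gamma(I)=\min_{i,j\in I,\ l\notin I}\ \frac{D(i,l)-D(i,j)}{\sqrt{\operatorname{Var}P_{ijl}}},\qquad\gamma([k])=\infty.$$
The sets with positive margin are exactly the valid clusters of the population dissimilarity $D$.

**Theorem 2** (Valid Clusters of a Mixture). *There are universal constants $c,K$ such that, for $\delta\in(0,1/2]$, the following holds with probability at least $1-\delta$.*

1. *Let $\mathcal X'$ be obtained from $\mathcal X$ by deleting any set $O$ and inserting any finite set of new points. Put $\Delta=K(|O|+\log(n/\delta))$, and assume $n_{\min}\ge K\Delta$. For every valid cluster $C$ of $\mathcal X'$, there is $I\subseteq[k]$, with $I=\emptyset$ or $\gamma(I)\ge c$, such that*
$$|\mathcal X_i\setminus C|\le\Delta\ \text{ for } i\in I,\qquad|\mathcal X_l\cap C|\le\Delta\ \text{ for } l\notin I.$$
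2. *If $\gamma(I)\ge K\log^2(n/\delta)$, then $\mathcal X_I$ is a valid cluster of $\mathcal X$.*

Part 1 makes no assumption on the positions, shapes or overlaps of the components. Part 2 is a standard concentration argument. Together they give exact recovery, after the runt pruning of [Stu03].

**Corollary 2** (Exact Recovery). *Let $c,K$ be as in Theorem 2, and let $\mathcal I=\{I:\gamma(I)\ge K\log^2(n/\delta)\}$. Assume that $\mathcal I$ contains all singletons, that every other nonempty set has margin less than $c$, and that $n_{\min}\ge K^2\log(n/\delta)$. Fix $r$ with $K\log(n/\delta)\le r<n_{\min}$. Keep the root of $T^*(\mathcal X)$, and each vertex of size greater than $r$ that has a sibling of size greater than $r$. With probability at least $1-\delta$, the result is $\{\mathcal X_I:I\in\mathcal I\}$.*

This procedure does not use $k$, the shape of the tree or the covariances. For example, three translates of one distribution, placed at the corners of a large equilateral triangle, are reported as three siblings.

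### 3.3 Sharpness

**Proposition 1.**

1. *For the uniform distribution on $[0,1]$, with probability tending to $1$ as $n\to\infty$, there is a valid cluster of size $\lfloor\frac14\log n\rfloor$. Moreover, if $r\to\infty$ and $r\le n/4$, then with probability tending to $1$, one can create a valid cluster of size $r$ by deleting $2r$ points.*
2. *Fix $n$, and consider the spherical Student distribution with a fixed number of degrees of freedom. With probability tending to $1$ as $d\to\infty$, the tree $T^*(\mathcal X)$ is binary and has a vertex of every size.*
3. *Theorem 1 implies (F4), with some universal constant in place of $8$.*

## 4 Discussion and Related Work

### 4.1 Valid Clusters and Convex Geometry

**Valid clusters.** These clusters go back to Apresjan [Apr66]. Their relation to linkage was studied in [BB01, BBV08, DGKT25], and their axiomatic role in [KDGT26]. These results explain how to find valid clusters and why they are canonical. Theorems 1 and 2 describe what their presence reveals about the source of the data.

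**Thin shells.** The tendency of points near the mean to be everyone's neighbors is known as hubness [RNI10]. Proposition 1 turns this effect into an obstruction: any proof of Theorem 1 also proves the thin-shell conjecture. That conjecture was settled by Klartag and Lehec [KL25]. The sharp form (F4) builds on work of Chen and Klartag, and was also obtained by Bizeul. Inequality (F5) was conjectured in [KLS95], and its proof builds on work of Song and Zhang; see [BKL26] for this history. We use (F4) and (F5) as black boxes, and (F5) only for balls of mass close to $1$.

### 4.2 Related Statistical Perspectives

**Significance of clusters.** Tests for the vertices of a dendrogram [KLHM17] and selective inference after clustering [GBW24, WBP25, CG26] rely on Gaussian models. Helgeson and Bair [HB16] allow a unimodal null, and calibrate their test by simulating a reference distribution. Theorem 1 is a finite-sample bound that is uniform over a nonparametric null, over the dimension and over all clusters. It requires no estimate of the covariance.

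**Density cluster trees.** Chaudhuri, Dasgupta, Kpotufe and von Luxburg [CDKL14] prune false branches from estimated cluster trees. Their guarantees cover general densities, but use neighborhoods whose size grows like $d\log n$. They also concern a different error. The cluster tree of a unimodal density is a chain of nested level sets of all sizes, whereas Theorem 1 rules out nested clusters as well as branches.

**Learning mixtures.** Distance concentration has long been used to separate mixture components [AK05], and part 2 of Theorem 2 belongs to this line. Such arguments show that true clusters appear. Recovering a non-binary tree also requires that nothing else appears, which is the content of part 1.

**Limitations and future directions.** Our proof does not give a usable value of $K$, which a practical test would need. It covers every fixed Mahalanobis distance, by a linear change of variables, but we do not know whether Theorem 1 holds for all norms.

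## Appendix A. Proof of Lemma 1

### A.1 Balanced Sets and Small Balls

**Lemma 2.** *For each $\alpha\in(0,1/2]$ there is $\kappa_\alpha>0$ such that, for every log-concave $\mu$ and every closed convex $A$ with $\alpha\le\mu(A)\le1-\alpha$, the violations of $A$ have $\mu^{\otimes3}$-measure at least $\kappa_\alpha$.*

*Proof.* Suppose that this measure tends to $0$ along a sequence of pairs $(\mu,A)$. After translating and rescaling, $\mu$ is centered and its covariance satisfies $\operatorname{tr}\Sigma^2=1$. Let $\lambda_1$ be the top eigenvalue of $\Sigma$, and let $\tau=(1-\lambda_1^2)^{1/2}$. Along a subsequence, one of the two cases below holds.

**Case (i): $\tau\to0$.** Let $X,Y,Z$ be independent with law $\mu$. Write $X=(X^1,X^\perp)$, where $X^1$ is the coordinate along the top eigenvector. By (F4), $\operatorname{Var}|X^\perp-Y^\perp|^2\le32\tau^2$. Hence
$$|X-Y|^2-|X-Z|^2=(X^1-Y^1)^2-(X^1-Z^1)^2+R,\tag{5}$$
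where $R\to0$ in probability.

Restrict $\mu$ to $A$ and to $A^c$, and project both measures on the top eigenvector. Along a subsequence, the projections converge weakly to measures $\nu_1$ and $\nu_2$ of mass at least $\alpha$. Their sum is a limit of log-concave laws with uniformly bounded densities, so it has no atoms and its support is an interval. This interval is the union of the closed supports of $\nu_1$ and $\nu_2$, which therefore share a point $w$.

Pick $w'\ne w$ in the support of $\nu_1$. The open set
$$\big\{(x,y,z)\in\mathbb R^3:\ (x-y)^2-(x-z)^2>(w-w')^2/2\big\}$$
contains $(w,w',w)$, so it has positive measure under $\nu_1\otimes\nu_1\otimes\nu_2$. By the portmanteau theorem and (5), the measure of the violations stays bounded below. This is a contradiction.

**Case (ii): $\tau\ge\tau_0>0$.** Let $\bar x$ be the mean of $\mu_A$, and let $q(u)=|u-\bar x|^2$. Then
$$|x-z|^2-|x-y|^2=q(z)-q(y)-2\langle x-\bar x,z-y\rangle.$$
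By (F2), for $v\ne0$, the density of $\langle x,v\rangle$ under $\mu_A$ is at most $1/(\alpha|v|_\Sigma)$. Its standard deviation is therefore at least $\alpha|v|_\Sigma/4$. By (2), if $y\in A$ and $z\notin A$ satisfy
$$q(z)-q(y)\ \le\ \frac{\alpha}{4e}\,|z-y|_\Sigma,\tag{6}$$
then $(x,y,z)$ is a violation for a set of $x$ of $\mu$-mass at least $\alpha/(2e)$.

Fix $b\in(0,\alpha/2]$. Choose $s$ and $t$ so that the sets
$$A_-=\{y\in A:q(y)\ge s\},\qquad A_+=\{z\notin A:q(z)\le t\}$$
both have mass $b$. We claim that $t-s\le K_\alpha b$.

To see this, assume $s<t$, and let $G$ be the distribution function of $q$ under $\mu$. By construction,
$$G(s)\ge\alpha/2,\qquad G(t)\le1-\alpha/2,\qquad G(t)-G(s)\le2b.$$
Choose $t'>t$ with $G(t')=1-\alpha/4$. We have $|\bar x|_\Sigma^2\le\int|x|_\Sigma^2\,d\mu_A\le1/\alpha$, so by (F4) the standard deviation of $q$ is at most $\sqrt8+2/\sqrt\alpha$. Chebyshev's inequality gives $t'-s\le K_\alpha$. Inequality (1) with $s'=s$ gives
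$$2b\ \ge\ \frac{t-s}{t'-s}\cdot\frac\alpha2\cdot\frac\alpha4,$$
which proves the claim.

Thus a pair $(y,z)\in A_-\times A_+$ satisfies (6) unless $|z-y|_\Sigma\le K_\alpha b$. For each $z$, Lemma 4 below shows that this excludes a set of $y$ of mass at most $K_\alpha b^2/\tau_0$. Choose $b$, depending only on $\alpha$ and $\tau_0$, so that this mass is at most $b/2$. The violations then have measure at least $b^2\alpha/(4e)$, again a contradiction. ∎

**Lemma 3.** *Let $A$ be a closed ball, and let $S$ be a convex set of positive mass with $\alpha\le\mu_S(A)\le1-\alpha$. Then $A$ is $\frac13\kappa_\alpha\mu(S)$-violated under $\mu$.*

*Proof.* If (4) fails under a probability measure, then by Fubini's theorem the violations have measure less than $3\beta$. By Lemma 2, $A$ is thus $\frac13\kappa_\alpha$-violated under the log-concave measure $\mu_S$. It remains to use $\mu\ge\mu(S)\,\mu_S$. ∎

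If $0<\mu(A)\le1/2$, let $S$ be a concentric ball of mass $2\mu(A)$, or $\mathbb R^d$ if $\mu(A)=1/2$. Lemma 3 with $\alpha=1/2$ then proves Lemma 1 for $A$.

### A.2 Large Balls

Suppose that Lemma 1 fails for balls of mass at least $1/2$. Then there is a sequence of triples $(\mu,A,\beta)$, with $p=\mu(A^c)\in(0,1/2]$ and $\beta\to0$, such that $A$ is not $\beta p$-violated.

We omit the index of the sequence. Limits and $o(\cdot)$ refer to this index, and inequalities are claimed once it is large enough. A claim proved for every sequence of sets or points holds uniformly over these sets or points.

Put $m=\mu/p$, so that $m(A^c)=1$ and (4) fails for $m$ and $\beta$ in every ordering. In this subsection, *mass* refers to $m$. Place the origin at the center of $A$, and write $A=\{f\le0\}$ with $f(u)=|u|^2-r^2$. Finally, fix a universal integer $J\ge7$, to be chosen in Step 6, and let $\varepsilon=2^{-J}$.

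We will repeatedly use the following property:
$$\text{if }S\text{ is convex and }m(S\setminus A)\text{ is bounded away from }0,\text{ then }m(S)\to\infty.\tag{7}$$
Indeed, suppose that $m(S)$ is bounded along a subsequence. If $m(S)<2$, replace $S$ by a Euclidean neighborhood of mass $2$, possibly $\mathbb R^d$. Then $m(S\cap A)\ge1$, and $\mu_S(A)$ stays away from $0$ and $1$. Lemma 3 now contradicts $\beta\to0$.

**Step 1. Few points are misplaced.** Choose $w_0>0$ so that $Z_0=\{0<f\le w_0\}$ has mass $\varepsilon/8$. For $x\in\mathbb R^d$, let $\theta(x)$ be the lower $\frac1{100}$-quantile of $2\langle x,\cdot\rangle$ under $\mu_{Z_0}$, and define
$$\ell_x(u)=2\langle x,u\rangle-\theta(x),\qquad f_x=f-\ell_x.$$
Then $f_x(u)-|u-x|^2$ does not depend on $u$, and
$$\mu_{Z_0}(\ell_x<0)\ \le\ \tfrac1{100}\ \le\ \mu_{Z_0}(\ell_x\le0).\tag{8}$$
We claim that, for all $x$,
$$m\{z\notin A:f_x(z)\le w_0\}\ge\beta,\qquad m\{y\in A:f_x(y)\ge-w_0\}\ge\beta.\tag{9}$$
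The first set contains $Z_0\cap\{\ell_x\ge0\}$, whose mass is bounded below by (8). For the second, let $G(t)=m(\ell_x\le0,\ f\le t)$. By (8), $\varepsilon/800\le G(w_0)-G(0)\le1$. By (7), $G(w_0)\to\infty$, so $G(0)/G(w_0)\to1$. Inequality (1) gives $G(0)-G(-w_0)\ge\varepsilon/1600$, and this proves (9).

Say that $x$ *misplaces* $u$ if
$$u\notin A\text{ and }f_x(u)\le-w_0,\qquad\text{or}\qquad u\in A\text{ and }f_x(u)\ge w_0.$$
In this case, (9) provides a mass $\beta$ of *partners* of $u$. These are points on the other side of $A$ that form with $u$ a pair $(y,z)\in A\times A^c$ such that $|x-z|\le|x-y|$. Say also that $x$ is *deep* if every closed half-space containing $x$ meets $A$ in mass at least $1$.

Let $E$ be the union of the outer sets in (4), taken for $m$ and $\beta$, over the four orderings that start with $y$ or $z$. Then $m(E)<4\beta$, and every $u\notin E$ has two properties.

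* **(a)** The points $x\in A$ that misplace $u$ have mass less than $\beta$. Otherwise the ordering ($u$, $x$, partner) would put $u$ in $E$.
* **(b)** No deep point misplaces $u$. Otherwise, for each partner, the half-space $\{x':|x'-z|\le|x'-y|\}$ would contain a deep point, and the ordering ($u$, partner, $x$) would put $u$ in $E$.

**Step 2. Choice of a scale.** Apply (1) to $G(t)=m(f\le t)$, with the intervals $[0,w_0]$ and $[0,w_0/\varepsilon]$. Since $\mu(A)\ge1/2$, we get $m(0<f\le w_0/\varepsilon)\le1/4$. For integers $j>J$, put $W_j=2^jw_0$ and
$$a_j=m(W_j/2<f\le W_j),\qquad b_j=m(\varepsilon W_j<f\le W_j),\qquad h_j=m\big(E\cap\{\varepsilon W_j<|f|\le64\varepsilon W_j\}\big).$$
Then $\sum a_j\ge3/4$, $\sum b_j\le J$ and $\sum h_j\le24\beta$. Hence some $j$ satisfies $b_j/J+h_j/(24\beta)<3a_j$.

For this $j$, write $W=W_j$, $a=a_j\in(0,1]$ and $\eta=\varepsilon W$. Note that $2w_0\le\eta$ and $64\eta\le W/2$. Define a ball, a shell and two layers by
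$$B=\{f\le W\},\qquad Z=\{W/2<f\le W\},\qquad L_\pm=\{\eta<\pm f\le64\eta\}.$$
The choice of $j$ gives
$$m(Z)=a,\qquad m(\eta<f\le W)\le3Ja,\qquad m(E\cap L_\pm)=o(a).\tag{10}$$

**Step 3. From the layers to the shell.** *Fix a sign $\pm$, and let $x$ be any sequence of points. If the points of $L_\pm$ misplaced by $x$ have mass $o(a)$, then $\mu_Z(\pm\ell_x>130\eta)\to0$.*

Suppose instead that this probability is at least some $\zeta>0$ along a subsequence. Let $H=B\cap\{\pm\ell_x\ge65\eta\}$, which is convex. Every point of $H\cap L_\pm$ is misplaced by $x$, so
$$m(H\cap L_\pm)=o(a).\tag{11}$$
The function $Q(t)=m(B\cap\{\pm\ell_x\ge t\})$ is log-concave by (F1), and $Q(0)\to\infty$ by (7) and (8). Hence $m(H)^2\ge Q(0)\,Q(130\eta)\ge Q(0)\,\zeta a$. Because $a\le1$, it follows that $m(H)/a\to\infty$.

Let $G(t)=m(H\cap\{f\le t\})$. Then $G(W)=m(H)$ and $G(W)-G(W/2)\ge\zeta a$. Moreover, $G(\eta)/G(W)\to1$ by (10). Passing to a subsequence, we distinguish three cases.

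* The sign is $+$. Inequality (1), with the intervals $[\eta,2\eta]$ and $[W/2,W]$, gives $G(2\eta)-G(\eta)\ge\varepsilon\zeta a$. This contradicts (11).
* The sign is $-$ and $G(-\eta)\ge m(H)/4$. In the same way, $G(-\eta)-G(-2\eta)\ge\varepsilon\zeta a/2$. This contradicts (11).
* The sign is $-$ and $G(-\eta)<m(H)/4$. Then $\pi:=\mu_H(|f|>\eta)\le1/2$. By (3),
$$\zeta a/m(H)\ \le\ \mu_H(|f|>64\eta)\ \le\ \pi^2.$$
Hence $m\big(H\cap(L_+\cup L_-)\big)\ge(\pi-\pi^2)\,m(H)\ge\frac12\sqrt{\zeta a\,m(H)}$. Since $m(L_+)\le3Ja$ and $m(H)/a\to\infty$, we get $m(H\cap L_-)/a\to\infty$. This contradicts (11).

**Step 4. The shell is concentrated.** Put $\rho=800\eta$. *Let $S$ be any sequence of convex sets with $m(S)\ge100$, and let $M=\int xx^\top d\mu_S(x)$. For independent $z\sim\mu_Z$ and $z_0\sim\mu_{Z_0}$, we have $\mathbb P(|z-z_0|_M\le\rho)\ge7/8$.*

Let $\bar x$ and $\Sigma$ be the mean and covariance of $\mu_S$, so that $M=\Sigma+\bar x\bar x^\top$. Put $v=z-z_0$, and note that $2\langle x,v\rangle=\ell_x(z)-\ell_x(z_0)$ for every $x$.

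By (F2), every half-space containing $\bar x$ meets $A$ in mass at least $100/e-1$. Thus $\bar x$ is deep, and by (b) it misplaces only points of $E$. By (10) and Step 3, $\ell_{\bar x}(z)\ge-130\eta$ with probability $1-o(1)$. Also, $z_0\notin E$ with probability $1-o(1)$, and then $\ell_{\bar x}(z_0)<2w_0\le\eta$. Hence
$$2\langle\bar x,v\rangle\ge-131\eta\quad\text{with probability }1-o(1).\tag{12}$$

Next, draw $x\sim\mu_S$ independently, and let $h(x)$ be the mass of the points of $L_+$ misplaced by $x$. By Fubini's theorem, (a) and (10),
$$\mathbb E\big[h(x)\mathbf 1_A(x)\big]\ \le\ m(E\cap L_+)+\tfrac{\beta}{100}\,m(L_+)\ =\ o(a).$$
Since $\mathbb P(x\notin A)\le\frac1{100}$, Markov's inequality and Step 3 give $\mathbb P(\ell_x(z)>130\eta)\le\frac1{100}+o(1)$. Together with (8), this yields
$$\mathbb P\big(2\langle x,v\rangle>130\eta\big)\ \le\ \tfrac1{50}+o(1).$$
By Markov's inequality again, outside a set of pairs $(z,z_0)$ of probability at most $2e/50+o(1)<0.11$, the conditional probability of this event is less than $1/(2e)$. For these pairs, (2) implies
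$$2\langle\bar x,v\rangle+|v|_\Sigma/e\ \le\ 130\eta.$$
Combined with (12), this gives $|v|_\Sigma\le261e\,\eta$ and $|\langle\bar x,v\rangle|\le66\eta$ with probability at least $7/8$. These two bounds imply $|v|_M\le\rho$.

**Step 5. A convex set that is small in its own norm.** By (7), $m(B)>100$. For a positive definite matrix $M$, define
$$U_M(y)=\int|y-z|_M\,d\mu_Z(z),\qquad u_M=\min_{\mathbb R^d}U_M,\qquad S_M=B\cap\{U_M\le t_M\},$$
where $t_M$ is the smallest $t\ge u_M+3\rho$ such that $m(B\cap\{U_M\le t\})\ge100$. The function $U_M$ is convex, and so is the set $S_M$. Let $\Phi(M)$ be the second-moment matrix of $\mu_{S_M}$.

We check that $\Phi$ has a fixed point, for each index of the sequence. Let $\mathcal M$ be the closed convex hull of the second-moment matrices of the measures $\mu_S$ with $S\subseteq B$ and $m(S)\ge100$. These measures have a common bounded support and uniformly bounded densities. Hence $\mathcal M$ is a compact convex set of positive definite matrices, and $\Phi$ maps it into itself.

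For $t>u_M$, the level set $\{U_M=t\}$ is the boundary of a convex set, so it is null. Therefore $m(B\cap\{U_M\le t\})$ is jointly continuous in $(M,t)$ in this range. It is nondecreasing and log-concave in $t$, hence strictly increasing wherever its value lies in $(0,m(B))$. It follows that $t_M$ and $\Phi(M)$ are continuous in $M$. Brouwer's theorem gives $M=\Phi(M)$. From now on we fix this $M$, and write $S=S_M$ and $U=U_M$.

Call $w\in Z_0$ *central* if $\mu_Z\{z:|z-w|_M\le\rho\}\ge3/4$. By Step 4 applied to $S$, the central points carry at least half of the mass of $Z_0$. For a central $w$ and any $y$, the triangle inequality gives
$$U(y)-U(w)\ \ge\ \tfrac34\big(|y-w|_M-2\rho\big)-\tfrac14|y-w|_M\ =\ \tfrac12|y-w|_M-\tfrac32\rho.\tag{13}$$
In particular, $U(w)\le u_M+\frac32\rho$. The convex set $B\cap\{U\le u_M+3\rho\}$ thus contains all central points, and by (7) its mass tends to infinity. Hence $t_M=u_M+3\rho$.

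Fix a central $w$. Every $y\in B$ with $|y-w|_M\le\rho$ satisfies $U(y)\le U(w)+\rho$, and so lies in $S$. Using (13) for the opposite inclusion, we obtain
$$m(S\cap Z)\ge\tfrac34a,\qquad\qquad|y-w|_M\le9\rho\ \text{ for all }y\in S.\tag{14}$$

**Step 6. The bottleneck.** Let $Y\sim\mu_S$, with mean $\bar x$ and covariance $\Sigma$. Because $M=\Sigma+\bar x\bar x^\top$, (14) gives
$$|\bar x|_\Sigma^2=\operatorname{Var}\langle\bar x,Y\rangle\ \le\ \mathbb E\langle\bar x,Y-w\rangle^2\ \le\ \mathbb E|Y-w|_M^2\ \le\ 81\rho^2.$$
For $y\in S$, we also have $|y-\bar x|_\Sigma\le|y-\bar x|_M\le18\rho$. Therefore $|\nabla f(y)|_\Sigma=2|y|_\Sigma\le54\rho$ on $S$.

Let $g=\varphi\circ f$, where $\varphi$ equals $0$ below $W/4$, equals $1$ above $W/2$, and is affine in between. Since $\mu_S(g>0)\le1/100$, the Cauchy–Schwarz inequality and (14) give
$$\operatorname{Var}g(Y)\ \ge\ \tfrac12\,\mathbb Eg(Y)^2\ \ge\ \frac{3a}{8\,m(S)}.$$
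On the other hand, $\nabla g$ vanishes outside $\{\eta<f\le W\}$, so by (10),
$$\mathbb E|\nabla g(Y)|_\Sigma^2\ \le\ \Big(\frac{216\rho}{W}\Big)^2\,\frac{3Ja}{m(S)}.$$
Since $\rho/W=800\cdot2^{-J}$, inequality (F5) for $\mu_S$ yields
$$1\ \le\ 8K_0\,(216\cdot800)^2\,J\,4^{-J}.$$
This is false if the universal integer $J$ is large enough. The contradiction completes the proof of Lemma 1. ∎

### A.3 Auxiliary Lemma

**Lemma 4.** *Let $Y$ be log-concave, with a covariance $\Sigma$ such that $\operatorname{tr}\Sigma^2=1$ and $\tau=(1-\lambda_1^2)^{1/2}>0$, where $\lambda_1$ is the top eigenvalue. Then $\mathbb P(|Y-z|_\Sigma\le r)\le Kr^2/\tau$ for all $z$ and all $r>0$.*

*Proof.* Let $V=\Sigma^{1/2}(Y-z)$, and let $\Gamma$ be an independent $2\times d$ standard Gaussian matrix. Given $\Gamma$, the vector $\Gamma V$ is log-concave with covariance $\Gamma\Sigma^2\Gamma^\top$. The determinant $P$ of this matrix is a nonnegative polynomial of degree $4$ in $\Gamma$, and
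$$\mathbb EP=(\operatorname{tr}\Sigma^2)^2-\operatorname{tr}\Sigma^4\ \ge\ \tau^2.$$
By (F3) and the Paley–Zygmund inequality, $\mathbb P(P\ge\tau^2/2)\ge2c$ for a universal $c$. For fixed $v$ with $|v|\le r$, Markov's inequality gives $\mathbb P(|\Gamma v|^2>2r^2/c)\le c$. Hence
$$c\,\mathbb P(|V|\le r)\ \le\ \mathbb P\big(P\ge\tau^2/2,\ |\Gamma V|^2\le2r^2/c\big)\ \le\ Kr^2/\tau,$$
where the last step applies the planar density bound of (F2) conditionally on $\Gamma$. ∎

## Appendix B. Additional Proofs

### B.1 Proof of Corollary 1

Choose an integer $r\ge4/\alpha^2$ with $K\log(8r)<\alpha r/2$, where $K$ is the constant of Theorem 1. Call an $r$-subset of $\mathcal X$ *exceptional* if it has a valid cluster with at least $\alpha r/2$ points on each side. By Theorem 1, a fixed $r$-subset is exceptional with probability at most $1/8$. By Hoeffding's inequality for U-statistics [Hoe63], at most a quarter of the $r$-subsets are exceptional, with probability at least $1-\exp(-\lfloor n/r\rfloor/32)$.

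Assume this event, and let $C$ be as in the statement. By Chebyshev's inequality, at least three quarters of the $r$-subsets have at least $\alpha r/2$ points both inside and outside $C$. At least half of the $r$-subsets therefore contain a violating triple for $C$. Such a triple has three distinct points, so it lies in a fraction at most $(r/n)^3$ of the $r$-subsets. Hence there are at least $n^3/(2r^3)$ violating triples. ∎

### B.2 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* We use three events, each of which fails with probability at most $\delta/3$.

First, apply Theorem 1 to each $\mathcal X_i$, with $\delta/(3k)$ in place of $\delta$. Let $C$ be valid in $\mathcal X'$. By heredity, $C\cap\mathcal X_i$ is empty or valid in $\mathcal X_i\setminus O$. For $K$ large enough, either $|\mathcal X_i\setminus C|\le\Delta$ or $|\mathcal X_i\cap C|\le\Delta$. Let $I$ be the set of indices of the first kind.

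Second, consider $i,j,l$ with $l\notin\{i,j\}$, and let $\xi$ be $P_{ijl}$ standardized to have mean $0$ and variance $1$. By (F3), its negative part satisfies $\mathbb E\xi_-=\frac12\|\xi\|_1\ge c$. The Paley–Zygmund inequality gives a universal $c_1>0$ with $\mathbb P(\xi\le-c_1)\ge c_1$.

Call $(i,j,l)$ *weak* if $\mathbb EP_{ijl}<c_1\sqrt{\operatorname{Var}P_{ijl}}$. Then $\mathbb P(P_{ijl}\le0)\ge c_1$. For each weak $(i,j,l)$, fix in advance $\lfloor n_{\min}/2\rfloor$ disjoint triples of distinct points in $\mathcal X_i\times\mathcal X_j\times\mathcal X_l$. We may assume $n_{\min}\ge K^2\log(n/\delta)$, since part 1 is otherwise void. By the Chernoff bound and a union bound, for every weak $(i,j,l)$, at least $c_1n_{\min}/6$ of these triples $(x,y,z)$ satisfy $|x-z|\le|x-y|$.

Suppose that $I\ne\emptyset$ and $\gamma(I)<c_1$. Then some weak $(i,j,l)$ has $i,j\in I$ and $l\notin I$. Because $C$ is valid, each of the triples above meets $\mathcal X_i\setminus C$, $\mathcal X_j\setminus C$, $\mathcal X_l\cap C$ or $O$. Hence $c_1n_{\min}/6\le4\Delta$, which is false for $K>24/c_1$. This proves part 1 with $c=c_1$.

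Third, apply the tail bound of (F3) to each of the at most $n^3$ triples of distinct sample points. For all of them, $|x-z|^2-|x-y|^2$ lies strictly within $K\log^2(n/\delta)$ standard deviations of its mean. This proves part 2, since the comparisons with $x=y$ are trivial. ∎

*Proof of Corollary 2.* Work on the event of Theorem 2, with $\mathcal X'=\mathcal X$ and $\Delta=K\log(n/\delta)$. Every $\mathcal X_I$ with $I\in\mathcal I$ is valid, and in particular so is every $\mathcal X_i$. Because valid clusters are nested or disjoint, each of them is a proper subset of some $\mathcal X_i$ or has the form $\mathcal X_I$.

In the second case, part 1 gives $\gamma(I)\ge c$, so $I\in\mathcal I$. Such a vertex and its siblings have at least $n_{\min}>r$ points, so it is kept. In the first case, if the vertex has more than $r\ge\Delta$ points, then it misses at most $\Delta$ points of $\mathcal X_i$. Its siblings lie in $\mathcal X_i$, so they have at most $r$ points, and the vertex is discarded. ∎

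### B.3 Proof of Proposition 1

*Part 1.* The gaps between consecutive points are proportional to independent standard exponential variables. Let $r=\lfloor\frac14\log n\rfloor$. Consider a block of $r+1$ consecutive gaps, in which the two outer variables exceed $r$ and the others are at most $1$. Such a block encloses a valid cluster of $r$ points. It occurs with probability at least $e^{-3r}\ge n^{-3/4}$, and there are $\lfloor(n-1)/(r+1)\rfloor$ independent blocks.

For the second claim, keep the $r$ leftmost points and delete the next $2r$. By the law of large numbers, the resulting gap exceeds the diameter of these $r$ points with probability tending to $1$.

*Parts 2 and 3.* Fix $n$. Consider a sequence of distributions and scales $\sigma$ such that, for independent points $X$ and $X'$,
$$\frac{\langle X,X'\rangle}{\sigma}\to0\ \text{ in probability},\qquad\lim_{t\to0}\ \limsup\ \mathbb P\Big(\big||X|^2-|X'|^2\big|\le t\sigma\Big)=0.\tag{15}$$
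Then, with probability tending to $1$, the quantity $|x-z|^2-|x-y|^2$ has the sign of $|z|^2-|y|^2$ for all distinct sample points $x,y,z$. On this event, the $r$ points of smallest norm form a valid cluster for every $r$, and $T^*(\mathcal X)$ is binary.

A Student vector is the product of a standard Gaussian vector and an independent positive variable $R$ with a density. As $d\to\infty$, we have $|X|^2/d\to R^2$ and $\langle X,X'\rangle/d\to0$ in probability. Thus (15) holds with $\sigma=d$, which proves part 2.

Finally, suppose that $\operatorname{Var}|X|^2/\operatorname{tr}\Sigma^2\to\infty$ along a sequence of centered log-concave distributions, and take $\sigma^2=\operatorname{Var}|X|^2$. The first condition in (15) holds because $\mathbb E\langle X,X'\rangle^2=\operatorname{tr}\Sigma^2$. The second holds by the small-ball bound of (F3). A valid cluster of size $\lfloor n/2\rfloor$ thus exists with probability tending to $1$. For $n$ such that $\lfloor n/2\rfloor>K\log(2n)$, this contradicts Theorem 1 with $\delta=1/2$. ∎
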